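\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
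\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{\bf Uniform-over-dimension maximin efficiency of the unnormalized two-sample mean test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-sample mean test of Karmakar, Chowdhury, Dutta and Genton is not normalized by the covariance matrix and can be used in every dimension. In this work, we determine how much another test can gain over it. In the Gaussian problem that governs its power, we compare it with the maximin test that knows the covariance matrix, against all shifts beyond a given Euclidean length. For every level at most $5\%$, every power at least $1/2$, every dimension and every covariance matrix, its efficiency in terms of sample size exceeds $1/2$. At each such level this constant is best possible: equi-correlation matrices approach it as the power tends to one. In the same range, we find the exact asymptotic worst-case efficiency when at least one of the two error probabilities tends to zero. The main tool is a sharpened second moment bound for Gaussian mixtures. The factor of two carries over asymptotically to the two-sample test under comparable sample sizes, bounded kurtosis and a covariance estimator that is consistent in relative Frobenius norm.
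\end{abstract}

\section{Introduction}

Many two-sample tests for high-dimensional means are built on an estimate of the squared Euclidean distance between the mean vectors (see, e.g., \citealp{bai,cq}). Such statistics need no inverse covariance matrix, so they are defined in every dimension $p$. Their null distributions are close to weighted sums of centered $\chi^2_1$ variables, and \cite{wx} showed how to calibrate them under arbitrary covariances. \cite{kcdg} introduced a kernel version and gave conditions under which its level and consistency hold uniformly over $p$. In their simulations it beats Hotelling's test even for Gaussian data with $p=5$. We call their test with the kernel $\mathbf{x}-\mathbf{y}$ the KCDG test.

Their consistency theorem concerns shifts that are large in Euclidean norm. It leaves open whether, for some dimension and covariance matrix, another test can detect all shifts of a given length with far fewer observations. A uniform-over-dimension answer has to cover every spectrum, including those in which a few large eigenvalues and many small ones are equally important.

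In this work, we give such an answer, in the spirit of the efficiency bound of \cite{hl}. The power of the KCDG test is governed by the test that rejects for large $\|\bZ\|^2$, where $\bZ\sim N_p(\bmu,\bSigma)$. For levels $\alpha\le0.05$ and Type 2 errors $\beta\le1/2$, we prove that the maximin efficiency of this norm test exceeds $1/2$ for all $p$ and $\bSigma$. This inequality involves no asymptotics. In the same range we find the worst-case efficiency as $\alpha\beta\to0$. It tends to $1/2$ when $\alpha$ is fixed, so the constant is sharp, and it tends to $1$ exactly when $\log\beta/\log\alpha\to0$.

For spherical covariance matrices the norm test is exactly maximin, by the Hunt--Stein theorem. Sharp constants are also classical when the relevant log-likelihood ratio is asymptotically normal \citep{ermakov,is}. For general variances, \cite{llm} and \cite{bf}, following \cite{baraud}, determined the minimax separation up to factors that depend on the error probabilities. For the identity covariance, \cite{kim} obtained its dependence on both error probabilities up to numerical constants. \cite{wang} found asymptotic maximin powers in spiked models against shifts orthogonal to the spikes. To our knowledge, no sharp efficiency constant valid for all covariance matrices was known.

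Our proofs rest on the inequality of \cite{ehrhard}. It was applied to lower deviations of convex functions by \cite{pv}, and our lower deviation bound is a variant of theirs with constants suited to the present problem. Our upper quantile bound is known for gamma variables \citep{harremoes}. A convexity theorem of \cite{wkchen} gives an analogue, for R\'enyi divergences, of the monotonicity that we prove for power functions.

The paper has the following plan. Section~\ref{sec:theory} states the results for the Gaussian problem, and Section~\ref{sec:two} applies them to two samples. Section~\ref{sec:comp} makes some comparisons and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Uniform-over-dimension efficiency bounds}\label{sec:theory}

We observe $\bZ\sim N_p(\bmu,\bSigma)$ and test $\bmu=\mathbf{0}$. The matrix $\bSigma\ne\mathbf{0}$ is known and has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p\ge0$. Tests may be randomized. The \emph{norm test} rejects when $\|\bZ\|^2>c_\alpha$, where $c_\alpha$ is the null $(1-\alpha)$-th quantile. Let $\Phi$ and $\varphi$ be the standard normal distribution function (df) and density, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Throughout,
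\[
r=z_\alpha,\qquad s=z_\beta,\qquad D=r+s .
\]

\begin{definition}
The \emph{separation} of a test is the infimum of those $R$ for which its power is at least $1-\beta$ whenever $\|\bmu\|^2\ge R$. Let $R_T$ be the separation of the norm test, and let $R_*$ be the infimum of the separations of all level-$\alpha$ tests. The \emph{maximin efficiency} of the norm test and its worst case are
\[
\eff(\alpha,\beta;\bSigma)=R_*/R_T,\qquad e(\alpha,\beta)=\inf_{p\in\mathbb{N}}\ \inf_{\bSigma}\ \eff(\alpha,\beta;\bSigma).
\]
\end{definition}

When $\bZ$ is a rescaled sample mean, $\|\bmu\|^2$ is proportional to the sample size. So the efficiency is a ratio of sample sizes.

\begin{theorem}[Uniform-over-$p$ efficiency bound]\label{thm:half}
Let $0<\alpha\le0.05$ and $0<\beta\le1/2$. Then, for every $p$ and every $\bSigma$,
\[
\eff(\alpha,\beta;\bSigma)>1/2 .
\]
\end{theorem}

To describe the worst case, define for $b,r,s\ge0$
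\begin{align*}
M_b(r)&=\max_{x^2+z^2\le r^2}(x^2+bz)=\begin{cases}br,&b\ge2r,\\ r^2+b^2/4,&b\le2r,\end{cases}\\
U_b(r,s)&=\max_{x,z\ge0,\ x^2+z^2\le s^2}\Big(x+\sqrt{M_b(r)+bz}\Big)^2 ,
\end{align*}
and put $\Psi(t)=\sup_{b>0}U_b(1-t,t)/M_b(1)$ for $0\le t\le1$.

\begin{theorem}[Exact worst case for small errors]\label{thm:limit}
As $\alpha\beta\to0$ with $\alpha\le0.05$ and $\beta\le1/2$,
\[
\frac1{e(\alpha,\beta)}=\Psi\Big(\frac{z_\beta}{z_\alpha+z_\beta}\Big)+o(1).
\]
The same holds if the infimum defining $e(\alpha,\beta)$ is restricted to equi-correlation matrices. Moreover,
\begin{equation}\label{eq:Psi}
\max\{1+t/2,\ (1+t)^2/2\}\le\Psi(t)\le1+t .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}[label=(\alph*)]
\item For every $\alpha\le0.05$, we have $\inf_{\beta\le1/2}e(\alpha,\beta)=\lim_{\beta\to0}e(\alpha,\beta)=1/2$.
\item In the setting of Theorem~\ref{thm:limit}, $e(\alpha,\beta)\to1$ if and only if $\log\beta/\log\alpha\to0$.
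\end{enumerate}
\end{corollary}

\begin{remark}
The gain in part (a) is achieved by an explicit test. Let $\bu_1$ be a leading unit eigenvector of $\bSigma$. The test rejects when
\begin{equation}\label{eq:S}
S(\bZ,\bSigma)=\frac{(\bu_1^\top\bZ)^2}{\lambda_1}+\frac{\big\{\|\bZ\|^2-(\bu_1^\top\bZ)^2-\sum_{i\ge2}\lambda_i\big\}^2}{2\sum_{i\ge2}\lambda_i^2}
\end{equation}
exceeds its null $(1-\alpha)$-th quantile. We write $R_S$ for its separation.
\end{remark}

Both theorems need lower bounds on $R_*$ that lose no constant factor. They come from the next result, which holds for any prior. Let $\bG\sim N_p(\mathbf{0},\mathbf{I}_p)$.

\begin{theorem}[Second moment bound for Gaussian mixtures]\label{thm:second}
Let $\pi$ be a probability measure on $\mathbb{R}^p$, and let $L$ be the likelihood ratio of $\int N_p(\bfm,\mathbf{I}_p)\,\mathrm{d}\pi(\bfm)$ to $N_p(\mathbf{0},\mathbf{I}_p)$. Let $\alpha,\beta>0$ with $\alpha+\beta\le1$. Suppose that some level-$\alpha$ test has power at least $1-\beta$ against the mixture. Then:
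\begin{enumerate}[label=(\alph*)]
\item for every $x\ge r$, some test of level $\Phi(-x)$ has power at least $\Phi(D-x)$ against the mixture;
\item $\log\E[L(\bG)^2]\ge D^2+\log\Phi(r+2s)$.
\end{enumerate}
\end{theorem}

\begin{remark}
A point mass at distance $D$ from the origin has $\log\E[L^2]=D^2$. So in the range of Theorem~\ref{thm:half}, part (b) is sharp to within $0.052$. By contrast, the usual bound $\E[L^2]\ge1+(1-\alpha-\beta)^2/\{\alpha(1-\alpha)\}$ stays bounded as $\beta\to0$.
\end{remark}

\section{Two-sample location tests}\label{sec:two}

Let $\bX_1,\ldots,\bX_{n_1}$ and $\bY_1,\ldots,\bY_{n_2}$ be independent i.i.d.\ samples in $\mathbb{R}^p$, with mean difference $\bdelta$ and positive definite covariance matrices $\bSigma_1$ and $\bSigma_2$. We test $\bdelta=\mathbf{0}$. Put
\[
n=n_1+n_2,\qquad \kappa=n_1n_2/n,\qquad \bSigma=(n_2\bSigma_1+n_1\bSigma_2)/n,
\]
so that $\sqrt\kappa(\bar\bX-\bar\bY)$ has mean $\bmu=\sqrt\kappa\,\bdelta$ and covariance $\bSigma$. The KCDG test rejects when
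\[
T_{n,p}=\frac1{nn_1n_2}\sum_{i_1\ne i_2}\sum_{j_1\ne j_2}(\bX_{i_1}-\bY_{j_1})^\top(\bX_{i_2}-\bY_{j_2})
\]
exceeds a cut-off $\hat c$. The cut-off is the sample $(1-\alpha)$-th quantile of simulated copies of $\sum_i\hat\lambda_i(G_i^2-1)$, where the $\hat\lambda_i$ are the eigenvalues of a symmetric estimator $\hat\bSigma$.

We let $p$ and both distributions depend arbitrarily on $n$, which is equivalent to asking for uniform-over-$p$ statements. Consider the following conditions as $n\to\infty$.
\begin{enumerate}[label=(C\arabic*)]
\item $n_1/n\to\tau\in(0,1)$, and the number of simulated copies tends to infinity.
\item Every linear combination of the coordinates of $\bX_1$, or of $\bY_1$, has kurtosis at most a fixed constant $K\ge3$.
\item $\tr[(\hat\bSigma-\bSigma)^2]/\tr(\bSigma^2)\to0$ in probability.
\end{enumerate}
Condition (C2) holds in the factor model of \cite{kcdg}. Condition (C3) is the property on which their calibration rests (see the proof of their Lemma~12). Under (C1) and (C2), it holds for their untapered estimator when $[\tr(\bSigma)]^2/\tr(\bSigma^2)=o(n)$, and in particular for fixed $p$.

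\begin{lemma}\label{lem:power}
Fix $\alpha\in(0,1)$. Under (C1)--(C3), $\P(T_{n,p}>\hat c)-\P(\|\bZ\|^2>c_\alpha)\to0$, where $\bZ\sim N_p(\sqrt\kappa\,\bdelta,\bSigma)$.
\end{lemma}

The \emph{plug-in $S$ test} applies \eqref{eq:S} to $\sqrt\kappa(\bar\bX-\bar\bY)$. In both the statistic and its null quantile, $\bSigma_1$ and $\bSigma_2$ are replaced by the sample covariance matrices.

\begin{theorem}\label{thm:two}
Fix $\alpha\le0.05$ and assume (C1)--(C3).
\begin{enumerate}[label=(\alph*)]
\item Fix $\beta\le1/2$ and let $n_1,n_2$ be even. Consider Gaussian samples of sizes $n_1/2$ and $n_2/2$ with known covariances $\bSigma_1$ and $\bSigma_2$. Suppose that some level-$\alpha$ test based on them has power at least $1-\beta$ whenever $\|\bdelta\|\ge\varrho_n$. Then the KCDG test with sample sizes $n_1$ and $n_2$ has power at least $1-\beta-o(1)$ whenever $\|\bdelta\|\ge\varrho_n$.

\item For every $\gamma\in(1/2,1)$, there are fixed $\beta\le1/2$, $p$, $R>0$ and an equi-correlation matrix $\bSigma_1=\bSigma_2$ for which the following holds with Gaussian data. The smallest power of the KCDG test over $\{\kappa\|\bdelta\|^2\ge R\}$ has upper limit below $1-\beta$. The smallest power over the same set of the plug-in $S$ test, using only $\lceil\gamma n_1\rceil$ and $\lceil\gamma n_2\rceil$ observations, has lower limit at least $1-\beta$. The latter test has asymptotic level $\alpha$ for Gaussian data with any fixed positive definite covariances.
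\end{enumerate}
\end{theorem}

\section{Comparison of performance}\label{sec:comp}

The normalized test has no guarantee like Theorem~\ref{thm:half}. Fix $\alpha$ and $\beta$, and take the equi-correlation matrix with correlation $0.5$ from the simulations of \cite{kcdg}. The test based on $\bZ^\top\bSigma^{-1}\bZ$ needs $\|\bmu\|^2$ of order $\lambda_1\sqrt p$ along $\bu_1$, while $R_T=O(\lambda_1)$ by Lemma~\ref{lem:upper} below. Its efficiency is therefore $O(p^{-1/2})$. This comparison depends on measuring shifts in the Euclidean norm; for the Mahalanobis norm, the normalized test is maximin.

The loss of the norm test depends on which error matters more. When $\alpha\to0$ with $\beta$ fixed, it is asymptotically maximin uniformly over $p$ and $\bSigma$. When $\alpha=\beta\to0$, its worst-case efficiency tends to $1/\Psi(1/2)$, which is numerically about $0.70$. When $\beta\to0$ with $\alpha$ fixed, the limit is $1/2$.

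Some restriction on the power is needed in Theorem~\ref{thm:half}. Take $\bSigma=\diag(1,0)$ and $1-\beta=2\alpha$, and let $\alpha\to0$. Shifts along the second axis give $R_T\ge z_{\alpha/2}^2-z_\alpha^2\to2\log2$. The test that rejects when $Z_2\ne0$ or $|Z_1|>z_{\alpha/2}$ gives $R_*\le(z_{\alpha/2}-z_{2\alpha})^2\to0$.

\section{Conclusions}\label{sec:conc}

In the Gaussian problem, at levels up to $5\%$ and powers of at least $1/2$, no test can halve the sample size that the unnormalized test needs to detect all shifts of a given Euclidean length. Any smaller saving is possible in some dimension when the required power is high enough.

We have not determined $e(\alpha,\beta)$ at a fixed pair $(\alpha,\beta)$. The limit $\alpha\le0.05$ comes from our numerical estimates, and we do not know whether it can be raised to $1/2$. The spatial sign version of the test is not covered.

\section*{Appendix: Proofs of mathematical results}

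Below, $N$, $N_1$ and $N_2$ are independent standard normal variables. We use three known inequalities.
\begin{itemize}
\item \cite{ehrhard}: for nonempty closed convex sets $A,B\subseteq\mathbb{R}^p$ and $\theta\in[0,1]$, if $\P(\bG\in A)\ge\Phi(a)$ and $\P(\bG\in B)\ge\Phi(b)$, then $\P(\bG\in\theta A+(1-\theta)B)\ge\Phi(\theta a+(1-\theta)b)$.
\item \cite{anderson}: for a centered Gaussian vector $\bW$ and fixed $\bv$, the variable $\|\bW+\bv\|$ is stochastically at least $\|\bW\|$.
\item \cite{cw}: a quadratic polynomial in $\bG$ with variance at least $1$ falls in any interval of length $\epsilon$ with probability at most $C\sqrt\epsilon$, where $C$ is absolute.
\end{itemize}

\begin{lemma}\label{lem:convex}
Let $f:\mathbb{R}^p\to\mathbb{R}$ be convex, and let $q(z)$ be the $\Phi(z)$-th quantile of $f(\bG)$. Then $q$ is convex and nondecreasing, and $q(N)$ has the law of $f(\bG)$. Moreover:
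\begin{enumerate}[label=(\alph*)]
\item $q(z)\le\theta^{-1}\{z^2/2+\log\E[e^{\theta f(\bG)}]\}$ for all $z\in\mathbb{R}$ and $\theta>0$;
\item if $f(\bG)$ has finite variance, $q(-z)\ge\E[f(\bG)]-\sqrt{(z^2+2/3)\Var(f(\bG))}$ for all $z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{f\le\theta q(a)+(1-\theta)q(b)\}$ contains $\theta\{f\le q(a)\}+(1-\theta)\{f\le q(b)\}$, so Ehrhard's inequality shows that $q$ is convex.

\textbf{(a)} Let $k$ be a subgradient of $q$ at $z$. Since $q(N)\ge q(z)+k(N-z)$,
\[
\log\E[e^{\theta q(N)}]\ge\theta q(z)-\theta kz+\theta^2k^2/2\ge\theta q(z)-z^2/2 .
\]

\textbf{(b)} Put $g(y)=(q(y)-q(-z))_+$. Then $\E[g(N)]\ge\E[f(\bG)]-q(-z)$ and $\Var(g(N))\le\Var(f(\bG))$. Choose $k\ge0$ so that $g_0(y)=k(y+z)_+$ satisfies $\E[g_0(N)]=\E[g(N)]$. The function $g$ is convex and vanishes on $(-\infty,-z]$. Hence there is a point $y_0$ with $g\le g_0$ to its left and $g\ge g_0$ to its right. As $g+g_0$ is nondecreasing,
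\[
\E[g(N)^2-g_0(N)^2]=\E\big[(g-g_0)(N)\{(g+g_0)(N)-(g+g_0)(y_0)\}\big]\ge0 .
\]
So it suffices to show that $(\E[(N+z)_+])^2\le(z^2+2/3)\Var((N+z)_+)$.

Write $\Phi$ and $\varphi$ for their values at $z$. The inner products of $(N+z)_+$ with $1$, $N$ and $N^2-1$ are $z\Phi+\varphi$, $\Phi$ and $\varphi$. By Bessel's inequality, its variance is at least $\Phi^2+\varphi^2/2$. Let
\[
H(z)=(z^2+2/3)(\Phi^2+\varphi^2/2)-(z\Phi+\varphi)^2 .
\]
Differentiation gives $H'(z)=(z^2-1/3)\,\varphi\,(2\Phi-z\varphi)$, so the minimum of $H$ on $[0,\infty)$ is at $1/\sqrt3$. There $\Phi=0.7181\ldots$ and $\varphi=0.3376\ldots$, and $H>0.572-0.567>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
The function $\log L(\mathbf{z})=\log\int\exp(\bfm^\top\mathbf{z}-\|\bfm\|^2/2)\,\mathrm{d}\pi(\bfm)$ is finite and convex. Let $q$ correspond to it as in Lemma~\ref{lem:convex}. By the Neyman--Pearson lemma, the largest power at level $\Phi(-x)$ is
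\[
\Phi(a(x)):=\int_x^\infty g(y)\,\mathrm{d}y,\qquad g=e^q\varphi,
\]
where $g$ is a continuous positive probability density.

\textbf{(a)} Fix $x$, let $k$ be a subgradient of $q$ at $x$, and put $j=k-x$ and $a=a(x)$. Convexity gives $g(y)\ge g(x)\varphi(y-k)/\varphi(j)$ for all $y$. Integrating over $y>x$ and over $y<x$, we get
\[
g(x)\le\min\Big\{\Phi(a)\frac{\varphi(j)}{\Phi(j)},\ \Phi(-a)\frac{\varphi(-j)}{\Phi(-j)}\Big\}.
\]
Since $\varphi/\Phi$ is decreasing, the first bound is at most $\varphi(a)$ when $j\ge a$, and the second is at most $\varphi(a)$ when $j\le a$. Hence $a'(x)=-g(x)/\varphi(a)\ge-1$. By hypothesis $a(r)\ge s$, so $a(x)\ge D-x$ for $x\ge r$.

\textbf{(b)} Let $\ell(y)=e^{Dy-D^2/2}\,\mathbb{I}\{y\ge r\}$. As $D\ge0$, this is a nonnegative mixture of the indicators $\mathbb{I}\{y\ge x\}$ with $x\ge r$. Part (a) therefore gives
\[
\E[e^{q(N)}\ell(N)]\ge\E[e^{DN-D^2/2}\ell(N)]=\E[\ell(N)^2].
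\]
By the Cauchy--Schwarz inequality, $\E[L(\bG)^2]=\E[e^{2q(N)}]\ge\E[\ell(N)^2]=e^{D^2}\Phi(2D-r)$.
\end{proof}

The efficiency is unchanged by rotating or rescaling $\bSigma$. Until the end of the proof of Corollary~\ref{cor}, we take $\bSigma=\diag(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1=1$, and we assume $\alpha\le0.05$ and $\beta\le1/2$. Thus $r>0$, $r^2>2.7$ and $s\ge0$. Define
\[
\psi(x)=-\log(1-x)-x,\qquad \sigma^2=2\sum_{i\ge2}\lambda_i^2,\qquad h(x)=\min_{0<u<1}\frac1u\Big\{x^2+\sum_{i\ge1}\psi(u\lambda_i)\Big\},
\]
where $x>0$ in the definition of $h$. For priors on $\bmu=\bSigma^{1/2}\bfm$, we write $\bZ=\bSigma^{1/2}(\bfm+\bG)$. Every test based on $\bZ$ is then a test based on $\bfm+\bG$, so Theorem~\ref{thm:second} applies.

\begin{lemma}\label{lem:upper}
We have
\[
\sqrt{R_T}\le\max_{x,z\ge0,\ x^2+z^2\le s^2}\Big[x+\Big\{h(r)+1+\sigma\sqrt{z^2+2/3}\Big\}^{1/2}\Big].
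\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:convex}(a), with $f(\bG)=\sum_i\lambda_iG_i^2$ and $\theta=u/2$, gives $c_\alpha\le\tr(\bSigma)+h(r)$.

Let $\bmu=\rho\be$, with $\rho>0$ and $\|\be\|=1$, satisfy $\P(\|\bZ\|^2\le c_\alpha)>\beta$. It suffices to bound $\rho$. Write $\bSigma^{1/2}\be=\omega\ba$ with $0\le\omega\le1$ and $\|\ba\|=1$. Let $\boldsymbol\Pi=\mathbf{I}_p-\ba\ba^\top$, $N_1=\ba^\top\bG$ and $\bW=\bSigma^{1/2}\boldsymbol\Pi\bG$. Then $\bW$ is independent of $N_1$, and both $\bW$ and $\bv=\bSigma^{1/2}\ba-\omega\be$ are orthogonal to $\be$. Hence, for $\bZ=\bmu+\bSigma^{1/2}\bG$,
\[
\|\bZ\|^2=(\rho+\omega N_1)^2+\|N_1\bv+\bW\|^2 .
\]
Given $N_1$, the last term is stochastically at least $\|\bW\|^2=\bG^\top\boldsymbol\Pi\bSigma\boldsymbol\Pi\bG$, by Anderson's inequality. By Cauchy's interlacing theorem, this is stochastically at least $\sum_{i\ge2}\lambda_iG_i^2$.

Let $q$ correspond to the last sum as in Lemma~\ref{lem:convex}. The closed convex set
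\[
\{(y_1,y_2):(\rho+\omega y_1)^2+q(y_2)\le c_\alpha\}
\]
then has standard Gaussian measure greater than $\Phi(-s)$. So it contains a point with $y_1^2+y_2^2\le s^2$, since otherwise it would lie in a half-plane of measure less than $\Phi(-s)$. Put $x=|y_1|$ and $z=|y_2|$. Then $\rho\le x+\{c_\alpha-q(-z)\}^{1/2}$. Finally, $q(-z)\ge\tr(\bSigma)-1-\sigma\sqrt{z^2+2/3}$ by Lemma~\ref{lem:convex}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
\emph{Lower bound for $R_*$.} Put $d^2=D^2-0.052>0$. Since $\lambda_1=1$, there is $v\in(0,1)$ such that the numbers $y_i=v\lambda_i$ satisfy $-\frac12\sum_i\log(1-y_i^2)=d^2$. Let $a_i=\artanh y_i$, and let $\bfm$ have independent coordinates $\pm\sqrt{a_i}$ with equally likely signs. For this prior,
\[
\log\E[L(\bG)^2]=\sum_i\log\cosh a_i=d^2<D^2+\log0.95\le D^2+\log\Phi(r+2s).
\]
By Theorem~\ref{thm:second}(b), no level-$\alpha$ test has power at least $1-\beta$ at all points of the prior. Each of them has $\|\bmu\|^2=\sum_i\lambda_ia_i$. Therefore
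\begin{equation}\label{eq:low}
vR_*\ge\sum_iy_i\artanh y_i=d^2+\sum_iJ(y_i),\qquad J(y)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)} .
\end{equation}

\emph{Upper bound for $R_T$.} Put
\[
t=s/D,\qquad \nu=1-t=r/D,\qquad u=3\nu/4,\qquad w=1-\nu/4 .
\]
Then $0<\nu\le1$ and $\max(t,3/4)\le w\le1$. Let $(x,z)$ attain the maximum in Lemma~\ref{lem:upper}, and let $A$ be the expression in braces there. The Cauchy--Schwarz inequality gives
\[
vR_T\le v(x+\sqrt A)^2\le(1+tv)(x^2/t+vA)\le(2-\nu)(x^2/t+vA).
\]
If $t=0$, then $x=z=s=0$ and we read $x^2/t$ and $s^2/t$ as zero. Using $uv$ in the definition of $h(r)$, and the arithmetic-geometric mean inequality for the term with $\sigma$, we get
\[
vA\le\frac{r^2}u+\sum_{i\ge1}\frac{\psi(uy_i)}u+v+\frac w2\sum_{i\ge2}y_i^2+\frac{z^2+2/3}w .
\]
Now $x^2/t+z^2/w\le s^2/t$ and $r^2/u+s^2/t=D^2(1+\nu/3)$. Also $y_1=v$, and
\[
v-\frac{wv^2}2+\frac2{3w}\le1-\frac w2+\frac2{3w}\le\frac58+\frac89<1.52 .
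\]
Hence
\begin{equation}\label{eq:up}
vR_T\le(2-\nu)\big\{D^2(1+\nu/3)+1.52\big\}+\sum_{i\ge1}(2-\nu)\Big\{\frac{\psi(uy_i)}u+\frac{wy_i^2}2\Big\}.
\end{equation}

\emph{Comparison.} We compare \eqref{eq:up} with twice \eqref{eq:low}, term by term. Since $D=r/\nu$ and $r^2>2.7$,
\begin{align*}
2d^2-(2-\nu)\big\{D^2(1+\nu/3)+1.52\big\}&=\frac{r^2(1+\nu)}{3\nu}-1.52(2-\nu)-0.104\\
&>\frac{0.9}\nu+1.52\nu-2.244\ \ge\ 2\sqrt{1.368}-2.244>0 .
\end{align*}
It remains to prove that
\begin{equation}\label{eq:term}
(2-\nu)\{\psi(uy)/u+wy^2/2\}\le2J(y)\qquad\text{for }0<y\le1 .
\end{equation}
Put $\xi=\nu y\le y$. We have $(2-\nu)(u+w)/2=1-\nu^2/4$ and $(2-\nu)\nu\le1$. So the left side of \eqref{eq:term}, divided by $y^2$, is at most
\[
1-\frac{\nu^2}4+\sum_{k\ge3}\frac{(3/4)^{k-1}\xi^{k-2}}k\le1-\frac{\nu^2}4+\frac3{16}\xi+0.286\,\xi^2,
\]
because $\sum_{k\ge4}(3/4)^{k-1}/k=\frac43\log4-\frac{25}{16}<0.286$. The right side, divided by $y^2$, is at least $1+y^2/6+\xi^4/15$. Moreover, $\nu^2/4+y^2/6\ge\xi/\sqrt6\ge0.408\,\xi$. So \eqref{eq:term} follows from
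\[
0.286\,\xi-\xi^3/15\le0.408-3/16=0.2205 .
\]
This holds because the left side is increasing on $[0,1]$ and is below $0.2194$ at $\xi=1$. Thus $R_T<2R_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Here $D\to\infty$, and we put $t=s/D$. The functions $M$ and $U$ are homogeneous of degree two in $(b,r,s)$. For $x>0$,
\begin{equation}\label{eq:M}
M_b(x)=\min_{0<u\le1}\Big(\frac{x^2}u+\frac{ub^2}4\Big)\ge\max(x^2,bx).
\end{equation}

\emph{Step 1: the bounds \eqref{eq:Psi}.} Clearly $\Psi(0)=1$, so let $t>0$. Let $v$ attain the minimum for $M_b(1)$. Taking $u=(1-t)v$ in \eqref{eq:M} gives $M_b(1-t)\le(1-t)M_b(1)$, which is trivial for $t=1$. Also $bz\le tvb^2/4+z^2/(tv)$. So for $x^2+z^2\le t^2$,
\[
\Big(x+\sqrt{M_b(1-t)+bz}\Big)^2\le(1+tv)\Big\{\frac{x^2}{tv}+M_b(1-t)+bz\Big\}\le(1+t)M_b(1).
\]
For $b=2/\sqrt3$ and $(x,z)=t(\sqrt{2/3},\sqrt{1/3})$, we have $M_b(1)=4/3$ and $M_b(1-t)+bz\ge2/3$. This gives $\Psi(t)\ge(1+t)^2/2$. For $b=2$ and $(x,z)=t(0.8,0.6)$, put $y=1-0.4t$. Since $\sqrt y\ge y$,
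\[
\Psi(t)\ge y+0.8t\sqrt{2y}+0.32t^2\ge1+0.73t-0.14t^2\ge1+t/2 .
\]

\emph{Step 2: $R_*\ge(1-o(1))h(D)$ uniformly in $p$ and $\bSigma$.} Fix $\epsilon\in(0,1/2)$. For $0<v\le1-\epsilon$, put
\[
y_i=v\lambda_i,\qquad k_i=\frac{y_i}{1-y_i},\qquad I(v)=\sum_i\{k_i-\log(1+k_i)\}=\sum_i\{y_ik_i-\psi(y_i)\}.
\]
Note that $1+k_i\le1/\epsilon$. By continuity, we can choose $v$ and $a\ge0$ with $a^2+I(v)=(1-\epsilon)D^2$, and with either $a=0$ or $v=1-\epsilon$.

Take the prior $\bfm\sim N_p(a\be_1,\diag(k_i))$, where $\be_1$ is the first coordinate vector. The mean $A=a^2+\sum_i\lambda_ik_i$ of $\|\bmu\|^2$ satisfies
\[
vA=va^2+I(v)+\sum_i\psi(y_i)\ge(1-\epsilon)^2\Big\{D^2+\sum_i\psi(y_i)\Big\}.
\]
So $A\ge(1-\epsilon)^2h(D)\ge D^2/4$. The variance of $\|\bmu\|^2$ is $4a^2k_1+2\sum_i\lambda_i^2k_i^2\le4A/\epsilon$. Hence the event $\mathcal{E}=\{\|\bmu\|^2\ge(1-\epsilon)A\}$ has prior probability tending to one.

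The mixture is $N_p(a\be_1,\diag(1+k_i))$. Under it, $\log L$ has mean $(1-\epsilon)D^2/2$ and variance
\[
a^2(1+k_1)+\tfrac12\sum_ik_i^2\le D^2/\epsilon,
\]
where we used $k-\log(1+k)\ge k^2/\{2(1+k)\}$. Since $\Phi(-D)\le e^{-D^2/2}$, a test of level $\Phi(-D)$ has power against the mixture at most
\[
\P\{\log L>(1-\epsilon/2)D^2/2\}+e^{-\epsilon D^2/4}\le\frac{16}{\epsilon^3D^2}+e^{-\epsilon D^2/4}.
\]
So for $D\ge D_0(\epsilon)$, its power is below $1/2$ even when the prior is conditioned on $\mathcal{E}$. Apply Theorem~\ref{thm:second}(a), with $x=D$, to the conditioned prior. It shows that no level-$\alpha$ test has power at least $1-\beta$ throughout $\mathcal{E}$. Thus $R_*\ge(1-\epsilon)^3h(D)$.

\emph{Step 3: reduction to one parameter.} Write $h(x)=\min_{0<u<1}\{x^2/u+uB(u)^2/4\}$, where $B(u)^2=4u^{-2}\sum_i\psi(u\lambda_i)$ is increasing and at least $\sigma^2$. Then $h(r)\ge M_\sigma(r)$, so $h(r)=M_b(r)$ for some $b\ge\sigma$.

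We claim that $h(D)\ge M_b(D)$. Let $v$ attain the minimum for $h(D)$, and let $u$ attain the minimum for $M_b(r)$. If $B(v)\ge b$, the claim follows from \eqref{eq:M}. Otherwise $u>v$, because $u\le v$ would give $B(u)<b$ and hence $h(r)<M_b(r)$. Then
\[
h(D)\ge\frac{D^2-r^2}v+h(r)\ge\frac{D^2-r^2}u+M_b(r)\ge M_b(D).
\]

Lemma~\ref{lem:upper} now gives $\sqrt{R_T}\le\sqrt{U_b(r,s)}+\sqrt{1+b}$. By homogeneity $U_b(r,s)\le\Psi(t)M_b(D)$, and by \eqref{eq:M} $1+b\le(D^{-2}+D^{-1})M_b(D)$. Together with Step 2, this yields $R_T/R_*\le\Psi(t)+o(1)$ uniformly in $p$ and $\bSigma$.

\emph{Step 4: the example.} If $s<3$, then $\Psi(t)\le1+3/D$ and the trivial bound $R_T/R_*\ge1$ suffices. So let $s\ge3$. Fix $\alpha$, $\beta$ and $b>0$, and let $p\to\infty$ with
\[
\bSigma=\diag(1,\eta,\ldots,\eta),\qquad \eta=b/\sqrt{2(p-1)} .
\]
Up to rotation and scale, this is an equi-correlation matrix. Put $V=b^{-1}\sum_{i\ge2}(Z_i^2-\eta)$ and $\theta=b^{-1}\sum_{i\ge2}\mu_i^2$. Then
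\[
S(\bZ,\bSigma)=Z_1^2+V^2,\qquad \|\bZ\|^2=(p-1)\eta+Z_1^2+bV,\qquad \|\bmu\|^2=\mu_1^2+b\theta .
\]
Here $V-\theta$ is the sum of a standardized $\chi^2_{p-1}$ variable and a centered term of variance $4\eta\theta/b$. Hence $(Z_1-\mu_1,V-\theta)$ converges in distribution to $(N_1,N_2)$ when $\|\bmu\|$ is bounded, and $S\to\infty$ in probability when $\|\bmu\|\to\infty$.

The null quantile of $S$ tends to $k^2=2\log(1/\alpha)$, and $k\le r+2$ because $\alpha\ge\varphi(r+1)$. If $\|\bmu\|^2\ge M_b(D+3)$, then $(\mu_1,\theta)$ has length at least $D+3\ge k+s+1$. Along any sequence of such shifts, the power of the $S$ test has lower limit at least $\Phi(s+1)>1-\beta$. So for large $p$,
\begin{equation}\label{eq:RS}
R_*\le R_S\le M_b(D+3)\le(1+3/D)^2M_b(D).
\end{equation}

Next, $c_\alpha-(p-1)\eta$ tends to the $(1-\alpha)$-th quantile $c$ of $N_1^2+bN_2$. The closed convex set $\{(x,z):x^2+bz\le c\}$ has Gaussian measure $\Phi(r)$. By separation it contains the centered disc of radius $r$, so $c\ge M_b(r)$.

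Let $(x,z)$ attain $U_b(r,s-3)$, and take $\bmu=\rho\be_1$ with $\rho=x+\sqrt{M_b(r)+bz}$. Note that $\rho-x\ge r>1$. On the square where $-N_1\in[x,x+1]$ and $-N_2\in[z,z+1]$, we therefore have $(\rho+N_1)^2+bN_2\le M_b(r)\le c$. This square lies within distance $s-3/2$ of the origin, so its probability is at least
\[
(2\pi)^{-1}e^{-(s-3/2)^2/2}>e^{-s^2/2}>\beta .
\]
Thus $R_T\ge U_b(r,s-3)$ for large $p$.

Shrinking a maximizer for $U_b(r,s)$ radially shows that $\sqrt{U_b(r,s)}\le\sqrt{U_b(r,s-3)}+3+\sqrt{3b}$. By \eqref{eq:M} and \eqref{eq:RS}, for large $p$,
\begin{equation}\label{eq:ex}
\sqrt{\frac{R_T}{R_*}}\ge\sqrt{\frac{R_T}{R_S}}\ge\frac1{1+3/D}\bigg\{\sqrt{\frac{U_b(r,s)}{M_b(D)}}-\frac3D-\sqrt{\frac3D}\bigg\}.
\end{equation}
The supremum of the right side over $b$ is $\sqrt{\Psi(t)}-o(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\alpha$ is fixed and $\beta\to0$, then $t\to1$ and $\Psi(t)\to2$ by \eqref{eq:Psi}. With Theorem~\ref{thm:half}, this gives (a). For (b), \eqref{eq:Psi} shows that $\Psi(t)\to1$ if and only if $s/r\to0$. Since $D\to\infty$, $\log(1/\alpha)\asymp r^2$ and $\log(1/\beta)\asymp1+s^2$, this is equivalent to $\log\beta/\log\alpha\to0$.
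\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Rescale so that $\tr(\bSigma^2)=1$. Let $q(z)$ be the $\Phi(z)$-th quantile of $\sum_i\lambda_i(G_i^2-1)$. Define $\hat q(z)$ in the same way from the $\hat\lambda_i$, given the data. The monotone coupling minimizes the $L^2$ distance. So, by the Hoffman--Wielandt inequality and (C3),
\[
\int(\hat q-q)^2\varphi\le2\sum_i(\hat\lambda_i-\lambda_i)^2\le2\,\tr[(\hat\bSigma-\bSigma)^2]=o_P(1).
\]
By Chebyshev's inequality, $q$ is bounded on compact intervals uniformly in $n$. Being convex, it is also uniformly Lipschitz on them. As $\hat q$ is monotone, $\hat q-q\to0$ in probability uniformly near $r$. We may write $\hat c=\hat q(\hat r)$, where $\hat r$ is a sample $(1-\alpha)$-th quantile of standard normal variables. Hence
\begin{equation}\label{eq:cut}
\hat c=c_\alpha-\tr(\bSigma)+o_P(1),\qquad c_\alpha-\tr(\bSigma)=O(1).
\end{equation}

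Let $\mathbf{S}_1$ and $\mathbf{S}_2$ be the unbiased sample covariance matrices. Let $\bxi_1,\ldots,\bxi_n$ be the observations minus their means, with covariances $\mathbf{C}_k\preceq C\bSigma$. Then $T_{n,p}=(1-1/n_1)(1-1/n_2)T'$, where
\begin{align*}
T'&=\kappa\|\bar\bX-\bar\bY\|^2-\tr(n_2\mathbf{S}_1+n_1\mathbf{S}_2)/n\\
&=\|\bmu\|^2+\sum_kb_k\,\bmu^\top\bxi_k+\sum_{k\ne l}a_{kl}\,\bxi_k^\top\bxi_l ,
\end{align*}
with $b_k=O(n^{-1/2})$ and $a_{kl}=a_{lk}=O(1/n)$. So $\Var(T')=O(1+\|\bmu\|^2)$, and the same holds for $\Var(\|\bZ\|^2)$. If $\|\bmu\|\to\infty$, both powers tend to one. By passing to subsequences, we may therefore assume that $\|\bmu\|$ is bounded.

We use Lindeberg's method, as \cite{wx} do for this statistic. Replace the $\bxi_k$ one at a time by Gaussian vectors with the same covariances. At each step, $\bxi_k$ enters $T'$ only through $\bxi_k^\top\bv_k$, where $\bv_k=b_k\bmu+2\sum_{l\ne k}a_{kl}\bxi_l$. Since $K\ge3$, the kurtosis bound is preserved under independent sums. Apply it first to $\bxi_k$ and then to each coordinate of $\mathbf{C}_k^{1/2}\bv_k$. With Minkowski's inequality, this gives
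\[
\E[(\bxi_k^\top\bv_k)^4]\le K\,\E[\|\mathbf{C}_k^{1/2}\bv_k\|^4]\le C\big(\E[\|\mathbf{C}_k^{1/2}\bv_k\|^2]\big)^2=O(n^{-2}).
\]
By Taylor's theorem, the $n$ replacements change $\E[f(T')]$ by $O(n^{-1/2}\|f'''\|_\infty)$.

For Gaussian data, $\sqrt\kappa(\bar\bX-\bar\bY)$ has the law of $\bZ$, and the trace term in $T'$ has mean $\tr(\bSigma)$ and variance $O(1/n)$. Finally, $\Var(\|\bZ\|^2)\ge2$, so the Carbery--Wright inequality makes the dfs of $\|\bZ\|^2$ equi-continuous. Hence the dfs of $T_{n,p}$ and $\|\bZ\|^2-\tr(\bSigma)$ differ by $o(1)$ uniformly, and \eqref{eq:cut} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\textbf{(a)} In the Gaussian problem with half the observations, the two sample means are sufficient. Let $\mathbf{A}$ and $\mathbf{B}$ be their covariances, and put $\mathbf{H}=\mathbf{A}(\mathbf{A}+\mathbf{B})^{-1}$. Restrict to the submodel in which the population means are $\mathbf{H}\bdelta$ and $\mathbf{H}\bdelta-\bdelta$. There $\bar\bX-\mathbf{H}(\bar\bX-\bar\bY)$ is centered and independent of $\bar\bX-\bar\bY$. So
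\[
\sqrt{\kappa/2}\,(\bar\bX-\bar\bY)\sim N_p\big(\sqrt{\kappa/2}\,\bdelta,\bSigma\big)
\]
is sufficient, and the hypothesis gives $\kappa\varrho_n^2/2\ge R_*$. By Theorem~\ref{thm:half}, $\kappa\varrho_n^2>R_T$. Now apply Lemma~\ref{lem:power}.

\textbf{(b)} By \eqref{eq:Psi} and \eqref{eq:ex}, we can choose $\beta$, $p$ and an equi-correlation matrix $\bSigma$, with a simple largest eigenvalue, such that $R_S<\gamma R_T$. Take $R\in(R_S/\gamma,R_T)$. The norm test has power below $1-\beta$ at some $\bmu$ with $\|\bmu\|^2\ge R$. Lemma~\ref{lem:power} with $\bdelta=\bmu/\sqrt\kappa$ gives the first assertion.

For the smaller samples, $\kappa$ is replaced by some $\kappa'\ge\gamma\kappa$. The alternatives therefore satisfy $\kappa'\|\bdelta\|^2\ge\gamma R>R_S$. The function $S$ and its null quantile are continuous in the covariance matrix at $\bSigma$, and $S(\bZ,\bSigma)$ has a continuous df. So when $\kappa'\|\bdelta\|^2$ is bounded, the plug-in $S$ test has the power of the $S$ test up to $o(1)$. When $\kappa'\|\bdelta\|^2\to\infty$, its power tends to one. This proves the second assertion.

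For the level, note that for Gaussian data the estimated covariance matrix is consistent and independent of $\bar\bX-\bar\bY$. Given this estimate, the rejection region has probability $\alpha$ under the fitted null law. The total variation distance between the fitted and the true null laws tends to zero in probability.
\end{proof}

\end{document}
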